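# A Short Proof of the Pentagonal and Hexagonal Inequalities for Single-Row Facility Layout

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the semidefinite relaxation of the single-row facility layout problem (SRFLP) strengthened by all triangle inequalities. Anjos and Vannelli showed, by a long case analysis, that this relaxation enforces the hexagonal inequalities on any six rows satisfying the four transitivity equations of four facilities. We derive their theorem from a dimension count. The twelve layouts of four facilities, taken up to reflection, are the vertices of a simplex in the affine space defined by these equations, and each barycentric coordinate is the slack of a triangle inequality. Hence every inequality valid for the cut polytope holds on those six rows. This also gives their theorem on pentagonal inequalities, with all 16 inequalities on any five of the six rows in place of 15.

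**Key words:** Single-Row Facility Layout, Semidefinite Optimization, Cut Polytope, Triangle Inequalities, Hexagonal Inequalities.

## 1 Introduction

In the single-row facility layout problem (SRFLP), $n$ facilities of prescribed lengths must be placed side by side so that a weighted sum of the distances between their centers is as small as possible. The problem goes back to Simmons [11]. Its cost is a quadratic function of the signs that record which of two facilities comes first, and Anjos, Kennings and Vannelli [1] used this to obtain a semidefinite programming (SDP) relaxation. Adding triangle inequalities to the relaxation led to optimal layouts for instances with up to 30 facilities [2, 3], and later SDP work reached 42 facilities [8].

Anjos and Vannelli [2] also proved that the triangle inequalities bring other facets of the cut polytope with them. Each set of four facilities contributes 90 pentagonal inequalities [2, Theorem 3] and 192 hexagonal inequalities [2, Theorem 4] that hold without being imposed. Their proof of the hexagonal theorem runs through more than twenty separate computations for one position of the coefficient 2, and the other five positions are left to similar arguments. We know of no shorter proof in the literature.

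The closest later work concerns the quadratic linear ordering problem. Buchheim, Wiegele and Zheng [5] showed that the linearized transitivity equations induce a face of the polytope of the unconstrained quadratic problem. Mallach [10] analyzed this equation system further and identified odd-cycle inequalities that induce facets of the quadratic linear ordering polytope. Hungerländer and Rendl [9] made a systematic study of the SDP relaxations. As we recall, the thesis [7] also contains computer-generated descriptions of small ordering polytopes. We have not checked whether the simplex below is among them, and we claim no priority for its description. Our contribution is the short proof, which uses no case analysis, no computation and no result of the papers above.

The idea is as follows. Four facilities appear in the order $a,b,c,d$ or its reverse exactly when the three comparisons $ab$, $bc$, $cd$ have the same sign. The indicator that three signs agree is, up to a factor, the slack of a triangle inequality. This gives twelve affine functions on a space of dimension eleven, and they are the barycentric coordinates with respect to the twelve layouts. Thus the triangle inequalities say that the relevant submatrix is an average of layouts. The pentagonal and hexagonal inequalities then follow from the standard observation that an odd integer has square at least one; see [6] for this and for general background on the cut polytope.

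Section 2 defines the relaxations. Section 3 contains the dimension count, and Section 4 deduces the theorems.

## 2 The Quadratic Formulation and Two SDP Relaxations

A *layout* $\pi=(\pi_1,\dots,\pi_n)$ lists the facilities $1,\dots,n$ from left to right. For $i\ne j$, let $R_{ij}(\pi)=1$ if $i$ lies to the right of $j$, and $R_{ij}(\pi)=-1$ otherwise. Put
$$
\rho(\pi):=(R_{ij}(\pi))_{i<j},\qquad M_\pi:=\rho(\pi)\rho(\pi)^T .
$$
The rows and columns of $M_\pi$ are indexed by the pairs $ij$ with $i<j$.

The three signs $R_{ij},R_{jk},R_{ki}$ of a layout are never all equal, so $(R_{ij}+R_{jk}-R_{ik})^2=1$. Expanding the square shows that $X=M_\pi$ satisfies the *transitivity equations*
$$
X_{ij,jk}-X_{ij,ik}-X_{ik,jk}=-1\qquad (i<j<k). \tag{1}
$$
Conversely, a sign vector $\rho$ for which $\rho\rho^T$ satisfies (1) defines a tournament without directed triangles, and hence a unique layout. This is the bijection of [2, Theorem 1] (see also [4]), which we shall not need.

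The basic relaxation is
$$
\mathcal X_n:=\{X : X \text{ is symmetric positive semidefinite, has unit diagonal, and satisfies (1)}\}.
$$
For three distinct pairs $p,q,r$, the four *triangle inequalities* are
$$
1+\varepsilon_p\varepsilon_qX_{p,q}+\varepsilon_p\varepsilon_rX_{p,r}+\varepsilon_q\varepsilon_rX_{q,r}\ge0,
\qquad \varepsilon_p,\varepsilon_q,\varepsilon_r\in\{-1,1\}. \tag{2}
$$
The tighter relaxation $\mathcal X_n^\triangle$ consists of the matrices in $\mathcal X_n$ that satisfy (2) for every triple of pairs not of the form $\{ij,ik,jk\}$. The omitted inequalities are redundant by [2, Theorem 2], which we reprove here.

**Lemma 1** *Every $X\in\mathcal X_n$ satisfies (2) on each triple $\{ij,ik,jk\}$. Hence every $X\in\mathcal X_n^\triangle$ satisfies all the triangle inequalities.*

**Proof:** Let $i<j<k$, and write $x=X_{ij,jk}$, $y=X_{ij,ik}$, $z=X_{ik,jk}$. By (1), the four left-hand sides of (2) are
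$$
\begin{aligned}
1+x-y-z&=0, & 1+x+y+z&=2(1+x),\\
1-x+y-z&=2(1-z), & 1-x-y+z&=2(1-y).
\end{aligned}
$$
They are nonnegative because the entries of a positive semidefinite matrix with unit diagonal lie in $[-1,1]$. ∎

## 3 Barycentric Coordinates for Four Facilities

Let $\mathcal A$ be the affine space of symmetric $6\times6$ matrices $Y$, indexed by $12,13,14,23,24,34$, that have unit diagonal and satisfy (1):
$$
\begin{aligned}
Y_{12,23}-Y_{12,13}-Y_{13,23}&=-1, &\qquad Y_{12,24}-Y_{12,14}-Y_{14,24}&=-1,\\
Y_{13,34}-Y_{13,14}-Y_{14,34}&=-1, & Y_{23,34}-Y_{23,24}-Y_{24,34}&=-1.
\end{aligned}\tag{3}
$$
In keeping with $R_{ji}=-R_{ij}$, we agree that reversing a pair in a subscript changes the sign of the entry. For example, $Y_{21,34}=-Y_{12,34}$.

Let $L$ be the set of the twelve layouts $(a,b,c,d)$ of $\{1,2,3,4\}$ with $a<d$. It contains one layout from each pair of mirror images. For $\pi=(a,b,c,d)\in L$, define the affine function
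$$
\lambda_\pi(Y):=\tfrac14\left(1+Y_{ab,bc}+Y_{ab,cd}+Y_{bc,cd}\right).
$$
The inequality $\lambda_\pi(Y)\ge0$ is one of the triangle inequalities (2). To see this, take $\varepsilon=1$ for each of $ab,bc,cd$ that is written in increasing order, and $\varepsilon=-1$ for the others.

**Lemma 2** *For every $Y\in\mathcal A$,*
$$
Y=\sum_{\pi\in L}\lambda_\pi(Y)\,M_\pi\qquad\text{and}\qquad\sum_{\pi\in L}\lambda_\pi(Y)=1 .
$$

**Proof:** There are 15 entries above the diagonal, and the four equations (3) involve disjoint sets of them. Therefore $\dim\mathcal A=11$.

For signs $u,v,w$, the number $\frac14(1+uv+uw+vw)$ equals 1 if $u=v=w$, and 0 otherwise. A layout $\sigma$ has $R_{ab}(\sigma)=R_{bc}(\sigma)=R_{cd}(\sigma)$ exactly when it is $(a,b,c,d)$ or $(d,c,b,a)$. Hence, for $\pi,\sigma\in L$,
$$
\lambda_\pi(M_\sigma)=\begin{cases}1,&\text{if }\sigma=\pi,\\0,&\text{otherwise.}\end{cases}\tag{4}
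$$
By (4), none of the twelve matrices $M_\sigma\in\mathcal A$ is an affine combination of the others, so they form an affine basis of $\mathcal A$. Write $Y=\sum_\sigma\mu_\sigma M_\sigma$ with $\sum_\sigma\mu_\sigma=1$. Applying $\lambda_\pi$ and using (4) gives $\mu_\pi=\lambda_\pi(Y)$. ∎

## 4 Inequalities Enforced by $\mathcal X_n^\triangle$

The *cut polytope* on six points is the convex hull of the matrices $ss^T$ with $s\in\{-1,1\}^6$. The next theorem has the same hypotheses as [2, Theorem 4], and part (ii) is the conclusion of that theorem. The six pairs need not come from four facilities.

**Theorem 1** *Let $X\in\mathcal X_n^\triangle$, and let $p_1,\dots,p_6$ be distinct pairs such that*
$$
\begin{aligned}
X_{p_1,p_4}-X_{p_1,p_2}-X_{p_2,p_4}&=-1, &\qquad X_{p_1,p_5}-X_{p_1,p_3}-X_{p_3,p_5}&=-1,\\
X_{p_2,p_6}-X_{p_2,p_3}-X_{p_3,p_6}&=-1, & X_{p_4,p_6}-X_{p_4,p_5}-X_{p_5,p_6}&=-1.
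\end{aligned}\tag{5}
$$
*Then:*

*(i) The submatrix $Y=(X_{p_j,p_k})_{j,k=1}^6$ belongs to the cut polytope.*

*(ii) For every $\delta\in\{-1,1\}^6$ and every $i\in\{1,\dots,6\}$, the hexagonal inequality holds:*
$$
2\sum_{j\ne i}\delta_i\delta_jX_{p_i,p_j}+\sum_{\substack{j<k\\ j,k\ne i}}\delta_j\delta_kX_{p_j,p_k}\ge-4 .
$$

*(iii) For every $\delta\in\{-1,1\}^6$ and every $i\in\{1,\dots,6\}$, the pentagonal inequality holds:*
$$
\sum_{\substack{j<k\\ j,k\ne i}}\delta_j\delta_kX_{p_j,p_k}\ge-2 .
$$

**Proof:** Rename the six rows and columns of $Y$ as $12,13,14,23,24,34$, in this order. Then (5) becomes (3), so $Y\in\mathcal A$. Lemma 1 gives $\lambda_\pi(Y)\ge0$ for all $\pi\in L$. By Lemma 2, $Y$ is a convex combination of the matrices $\rho(\pi)\rho(\pi)^T$, which proves (i).

If $\beta\in\mathbb Z^6$ has odd coordinate sum, then each $\beta^T\rho(\pi)$ is an odd integer, and so
$$
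\beta^TY\beta=\sum_{\pi\in L}\lambda_\pi(Y)\left(\beta^T\rho(\pi)\right)^2\ge1 . \tag{6}
$$
Take $\beta_j=\delta_j$ for $j\ne i$. With $\beta_i=2\delta_i$, inequality (6) reads $9+2H\ge1$, where $H$ is the left-hand side in (ii). With $\beta_i=0$, it reads $5+2P\ge1$, where $P$ is the left-hand side in (iii). ∎

Applying Theorem 1 to each set of four facilities gives the counts of [2], with 96 in place of 90.

**Theorem 2** *Let $n\ge4$ and $X\in\mathcal X_n^\triangle$. For any four facilities, $X$ satisfies all 192 hexagonal inequalities on their six pairs, and all 16 pentagonal inequalities on any five of these pairs. In total, these are $192\binom n4$ hexagonal and $96\binom n4$ pentagonal inequalities.*

**Proof:** For $i_1<i_2<i_3<i_4$, take $(p_1,\dots,p_6)=(i_1i_2,\ i_1i_3,\ i_1i_4,\ i_2i_3,\ i_2i_4,\ i_3i_4)$. The equations (5) are then instances of (1), so Theorem 1 applies. There are six choices of $i$. Up to a global change of sign, there are 32 choices of the relevant signs in (ii) and 16 in (iii). No inequality is counted twice, since any five of the six pairs determine the four facilities. ∎

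Theorem 2 contains [2, Theorem 3], and shows that the words "precisely 15" in that statement should be read as "at least 15". The missing inequality can be obtained explicitly from (6). For the pairs $12,13,14,23,24$, the sign pattern excluded in [2, Lemma 5] corresponds to $\beta=(1,-1,-1,1,1,0)$. Here $\beta^T\rho(\pi)=(1-2m)R_{12}(\pi)$, where $m$ is the number of facilities between 1 and 2. Only $m=2$ gives a square different from 1, so Lemma 2 yields
$$
\beta^TY\beta-1=8\left(\lambda_{(1,3,4,2)}(Y)+\lambda_{(1,4,3,2)}(Y)\right)\qquad\text{for all }Y\in\mathcal A .
$$
Thus, given (3), the sixteenth inequality is the sum of two triangle inequalities. Both involve the sixth pair $34$, which the five-row argument of [2] does not use.

Finally, each $M_\pi$ with $\pi\in L$ lies in the convex set $\mathcal X_4^\triangle$, so Lemma 2 gives
$$
\mathcal X_4^\triangle=\operatorname{conv}\{M_\pi:\pi\in L\}=\{Y\in\mathcal A:\lambda_\pi(Y)\ge0\text{ for all }\pi\in L\}.
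$$
For four facilities the relaxation is therefore exact, and it is a simplex whose facets are defined by twelve triangle inequalities. We make no claim of exactness for $n\ge5$.
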